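# Distributed Online Convex-Concave Optimization with Arbitrary Predictive Mappings: Two Paths Determine the Minimax Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online convex-concave optimization, a predictive mapping is a known model of how the saddle point moves. Existing dynamic regret bounds require the mappings to be nonexpansive, and they treat all such mappings alike. We ask what a given sequence of mappings is worth, and for which mappings multiple consensus steps pay off. The mappings may be nonlinear, expansive or discontinuous, and may couple the two players. We show that the minimax regret is determined by two paths between which one can switch repeatedly within the path-variation budget. With exact subgradients, the characterization is tight on every connected network and for every number of consensus steps, up to a polynomial in the dimension and $\ln T$. With stochastic gradients, it is tight up to one more factor, the square root of the network delay. For a fixed matrix, the regret exponents are set by the largest Jordan block on the unit circle.

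**Index Terms.** Distributed optimization, online convex-concave optimization, predictive mappings, multiple consensus steps, minimax dynamic regret.

## I. Introduction

Online convex-concave optimization (OCCO) describes real-time decisions that must hold up against an opponent or a worst-case disturbance. In its distributed form, $n$ agents on a network work on the problem

$$\min_{x_t\in X}\max_{y_t\in Y}\ \sum_{t=1}^T f_t(x_t,y_t),\qquad f_t=\sum_{i=1}^n f_{i,t}.\tag{1}$$

In round $t$, agent $i$ commits to a point $z_{i,t}\in Z=X\times Y$ and then receives one gradient of $f_{i,t}$ there. Let $z_t^*$ be a saddle point of $f_t$. Agent $j$ is judged by the expected dynamic saddle point regret

$$\mathrm{Reg}_j(T)=\Big|\,\mathbb E\sum_{t=1}^T\big[f_t(z_{j,t})-f_t(z_t^*)\big]\Big|.\tag{2}$$

Zhang, Zhang, Yuan, Xu and Lau [1] equip distributed mirror descent with two devices for this problem: matrices $B_t,C_t$ that predict the next saddle point, and several consensus steps per round. We allow any known mappings $M_t$ on $Z$ and define the path-variation of $u\in Z^T$ by

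$$V_T(u)=\sum_{t=1}^{T-1}\|u_{t+1}-M_t(u_t)\|.\tag{3}$$

The setting of [1] is $M_t(x,y)=(B_tx,C_ty)$, with matrices that are nonexpansive both in norm and in a Bregman divergence. The tuned bound there is $\mathcal O(\sqrt{T(1+V_T)})$, so the mappings enter only through $V_T$. Yet two mappings with the same $V_T$ need not be equally useful, since one may forget a prediction error while the other amplifies it.

The objective of this paper is to determine the best achievable regret for each sequence of mappings and each number of consensus steps.

**Table I. Dynamic regret with predictive mappings.** The delay $\tau$ and the quantities $\Upsilon_{\rm s},\Upsilon_{\rm e}$ are defined in Section II.

| Reference | Problem | Mappings | Regret bound | Lower bound for each mapping |
|---|---|---|---|---|
| [2] | Convex | Bregman nonexpansive | $\mathcal O(\sqrt T(1+V_T))$ | No |
| [3] | Convex, distributed | Linear, Bregman nonexpansive | $\mathcal O(\sqrt{T(1+V_T)})$ | No |
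| [4] | Convex | Euclidean nonexpansive | $\mathcal O(\sqrt{T(1+V_T)})$ | No |
| [1] | OCCO, distributed | Linear, uncoupled, Bregman nonexpansive | $\mathcal O(\sqrt{T(1+V_T)})$ | No |
| Theorem 1 | OCCO, distributed, stochastic | Arbitrary | $\tilde{\mathcal O}(n\sqrt\tau\,\Upsilon_{\rm s})$ | $n\Upsilon_{\rm s}/32$ |
| Theorem 2 | OCCO, distributed, exact | Arbitrary | $\tilde{\mathcal O}(n\Upsilon_{\rm e})$ | $n\Upsilon_{\rm e}/16$ |

### A. Literature Review

Hall and Willett [2] brought dynamical models into online mirror descent, and Shahrampour and Jadbabaie [3] gave a distributed version. Zhang, Lu and Zhou [4] obtained the rate $\sqrt{T(1+V_T)}$ without knowing $V_T$, together with a lower bound for the identity mapping. Distributed OCCO was treated without predictions in [5] and with them in [1].

Exact gradients can be much more useful than noisy ones. Yang *et al.* [6] proved a bound linear in the path length for smooth convex losses whose gradients vanish at the minimizers. For a fixed minimizer and nonsmooth losses, cutting-plane methods have logarithmic regret [7], and recent work removes the dependence on $T$ [8]–[10]. Those bounds are sharper than ours in that special case. For saddle points, Meng and Liu [11] observed that the terms of (2) can cancel. Our Theorem 2 bounds the sum of their absolute values.

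The regret against a general class of sequences can be bounded through covering numbers [12]. McGoff and Nobel [13] related the mean width of a dynamical model to its entropy. Higher-order variation, which corresponds to a Jordan block, was studied for the squared loss in [14]. The closest algorithmic idea is that of Zhang, Cutkosky and Paschalidis [15], who expand the comparator in a dictionary such as the Haar basis and run one learner per element. We build the dictionary from the mappings themselves, in such a way that every level of the expansion is also a hard instance.

We borrow several tools: the constraint reduction of [16], a quadratic multiplier in the style of Catoni [17], interleaving for delays [18], multiscale covers and entropies [19], [20], and barycentric spanners [21]. The stochastic lower bound uses batchwise testing as in [22].

### B. Contributions

1) We introduce a quantity defined by only two paths, and show that it controls a multiscale expansion of every path (Lemma 2). No regularity of the mappings is needed.

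2) With stochastic gradients, this quantity gives the minimax regret up to a factor $\mathcal O(\sqrt{\tau N}(\ln T)^{3/2})$, where $N$ is the dimension (Theorem 1). On a fixed network, one consensus step per round is therefore nearly optimal, however expansive the mappings are.

3) With exact subgradients, a variant gives the minimax regret up to a factor $\mathcal O(N^2(\ln T)^4)$, including its dependence on the network and on the number of consensus steps (Theorem 2). For the mappings allowed in [1], the regret falls to $\tilde{\mathcal O}(n\tau(1+V_T))$.

4) We evaluate both quantities for every fixed matrix (Corollary 2).

Neither algorithm needs to know $V_T$. They establish what is achievable and are not computationally efficient.

### C. Notations

Let $[T]=\{1,\dots,T\}$ with $T\ge2$, and let $s_+=\max\{s,0\}$. The sets $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ carry arbitrary norms. We put $N=d+m$ and $\|(x,y)\|=\|x\|+\|y\|$, and $\|\cdot\|_*$ denotes a dual norm. Superscripts $x,y$ select components. A *path* is an element of $Z^T$, and $v\mathbf 1_I$ is the sequence $v$ set to zero outside $I$. The constants $C,c>0$ are absolute unless stated otherwise. A tilde on $\mathcal O$ or $\Theta$ hides polynomials in $N$ and $\ln T$.

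## II. Preliminaries

### A. Network and Basic Assumptions

**Assumption 1.** The network is a connected undirected graph of diameter $\Delta$. Each round ends with $K\ge1$ consensus steps. A step is one simultaneous exchange of arbitrary messages between neighbors. The agents may share a random seed.

Define the delay
$$\tau=\min\{T,\max\{1,\lceil\Delta/K\rceil\}\},$$
and cut $[T]$ into consecutive *blocks* $J_1,J_2,\dots$ of length $\tau$, the last possibly shorter. By relaying gradients, all agents know the feedback of $J_b$ before $J_{b+2}$ begins. Our upper bounds use nothing else about the network. They therefore also hold for the time-varying digraphs of [1], with $\tau=\min\{T,nQ\}$, where $Q$ is the connectivity period.

**Assumption 2.** The sets $X,Y$ are compact and convex, and $Z$ has diameter $1$. The functions $f_{i,t}$ are convex-concave and fixed in advance. Each comes with a selection $F_{i,t}$ of $(\partial_xf_{i,t},\partial_y(-f_{i,t}))$ such that $\|F_{i,t}\|_*\le1$.

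With *exact subgradients*, agent $i$ receives $g_{i,t}=F_{i,t}(z_{i,t})$. With *stochastic gradients*, $g_{i,t}$ has this conditional mean given the past and the current decisions, and $\|g^x_{i,t}\|_*^2$ and $\|g^y_{i,t}\|_*^2$ have conditional means at most $1$.

Write $F_t=\frac1n\sum_iF_{i,t}$ and $g_t=\frac1n\sum_ig_{i,t}$. Convexity, concavity and the saddle point property give, for $z=(x,y)\in Z$,

$$\langle F_t^y(z),y_t^*-y\rangle\le\frac{f_t(z)-f_t(z_t^*)}{n}\le\langle F_t^x(z),x-x_t^*\rangle.\tag{4}$$

**Assumption 3.** The mappings $M_t:Z\to\mathbb R^N$ are known in advance, and some path $\bar u$ has $V_T(\bar u)=0$.

Such a path exists if $M_t(Z)\subseteq Z$ for all $t$, or if the mappings are linear and $0\in Z$.

The minimax regret is the infimum over algorithms of the supremum of $\max_j\mathrm{Reg}_j(T)$ over instances that have a saddle point path with $V_T(z^*)\le V$. We denote it by $\mathsf R_{\rm s}(V)$ for stochastic gradients and by $\mathsf R_{\rm e}(V)$ for exact subgradients.

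### B. Necklaces

Let $u,u'$ be paths and let $\mathcal P$ be a partition of $[T]$ into intervals, called *beads*. A *splice* is a path that agrees on each bead with $u$ or with $u'$. We call $(u,u',\mathcal P)$ a *$V$-necklace* if every splice has path-variation at most $V$.

We measure sequences in the two norms

$$\|v\|_{\rm s}=\Big(\sum_t\|v_t\|^2\Big)^{1/2},\qquad \|v\|_{\rm e}=\max_J\sum_{t\in J}\|v_t\|,$$

where $J$ ranges over intervals of at most $\tau$ rounds. For $\bullet\in\{\rm s,e\}$, define

$$\Upsilon_\bullet(V)=\sup_{V\text{-necklaces}}\ \sum_{I\in\mathcal P}\big\|(u'-u)\mathbf 1_I\big\|_\bullet.\tag{5}$$

The sum in (5) is the *value* of the necklace.

**Lemma 1.**

(i) For a $V$-necklace, let $c_t$ be the maximum of $\|v_{t+1}-M_t(v_t)\|$ over its splices $v$, and let $c_T=0$. Then $\sum_tc_t\le4V$.

(ii) We have $\Upsilon_\bullet(V)\ge1$ for $V\ge1$, and $\Upsilon_\bullet(V+1)\le19\,\Upsilon_\bullet(V)$ for $V\ge4$.

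*Proof:* See the Appendix.

The next lemma explains why two paths suffice. Put $L=\lceil\log_2T\rceil+1$. For $0\le k\le L$, let $\mathcal P_k$ cut $[T]$ into consecutive intervals of length $2^{L-k}$, the last possibly shorter. Thus $\mathcal P_0=\mathcal P_1=\{[T]\}$, and $\mathcal P_L$ consists of singletons.

**Lemma 2.** There is a finite family $\mathcal A$ of nonzero sequences in $Z-Z$, called *atoms* and each labelled by a level in $[L]$, such that
$$\Lambda:=\ln(T|\mathcal A|)\le CN\ln T$$
and the following holds. For every path $u$ there are paths $u^0=\bar u,u^1,\dots,u^L$ with these properties for all $k\in[L]$:

(a) $\sum_t\|u_t-u_t^L\|\le1$;

(b) each nonzero sequence $(u^k-u^{k-1})\mathbf 1_I$ with $I\in\mathcal P_{k-1}$ is an atom of level $k$;

(c) $(u^{k-1},u^k,\mathcal P_{k-1})$ is a $(V_T(u)+1)$-necklace.

*Proof:* Let $\delta=1/(2T)$. By the usual volume bound, $Z$ can be partitioned into $W\le(9T)^N$ cells of diameter at most $\delta$.

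For an interval $I=\{s,\dots,s'\}$, let $V_I(u)$ be the part of the sum (3) with $t\in I$. The *type* of $u$ on $I$ is the pair of cells containing $u_s$ and $u_{s'+1}$; the second cell is omitted if $s'=T$. For each interval and type, fix a representative path of that type whose $V_I$ is within $\delta$ of the infimum over the type.

For a partition $\mathcal Q$ into intervals, let $u^{\mathcal Q}$ follow, on each $I\in\mathcal Q$, the representative of the type of $u$. This representative costs at most $V_I(u)+\delta$. Its point at time $s'+1$ is replaced by that of the next representative, which lies in the same cell, and this adds at most $\delta$. Hence

$$V_T(u^{\mathcal Q})\le V_T(u)+2\delta|\mathcal Q|\le V_T(u)+1.\tag{6}$$

Set $u^k=u^{\mathcal P_k}$ for $k\ge1$. The points $u_t$ and $u_t^L$ share a cell, which gives (a).

For $k\ge2$, every splice of $(u^{k-1},u^k,\mathcal P_{k-1})$ has the form $u^{\mathcal Q}$. For $k=1$, the only splices are $\bar u$ and $u^1$. So (6) gives (c).

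Finally, a sequence in (b) is determined by $k$, by $I$ and by at most three cells. Let $\mathcal A$ collect all of them. Then $|\mathcal A|\le LTW^3$. $\square$

We call the sequences in (b) the *atoms of $u$*. By (c),

$$\sum_{a\text{ atom of }u}\|a\|_\bullet\le L\,\Upsilon_\bullet(V_T(u)+1).\tag{7}$$

## III. Stochastic Gradients

### A. Algorithm Design

The algorithm learns one weight per atom. The two players use the same atoms but keep separate weights, which is how coupled mappings are handled. All agents hold the same state and play the same point $(x_t,y_t)$.

For an atom $a$, put
$$\sigma_{a,b}=\sum_{t\in J_b}\|a_t\|,\qquad \eta_a=\frac{\sqrt\Lambda}{\sqrt\tau\,\|a\|_{\rm s}}.$$
The atom is *active* in block $b$ if $\eta_a\sigma_{a,b}\le1/2$.

**Algorithm 1** (stated for $x$; the rule for $y$ is identical). Initialize $\omega_{a,1}=\omega_{a,2}=e^{-\Lambda}$. In block $b$:

1. *Prediction.* Let $\tilde\omega_{a,b}=\omega_{a,b}$ for active atoms and $\tilde\omega_{a,b}=0$ otherwise. For $t\in J_b$, set $w_t=\bar u_t^x+\sum_a\tilde\omega_{a,b}a_t^x$.
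2. *Projection.* Play a point $x_t\in X$ nearest to $w_t$. Let $\nu_t$ be a subgradient of $\mathrm{dist}(\cdot,X)$ at $w_t$. Both are chosen by fixed measurable rules.
3. *Consensus.* Relay the gradients and compute $r_{a,b}=\frac12\sum_{t\in J_b}\langle g_t^x+\nu_t,a_t^x\rangle$.
4. *Update.* For active atoms, set
$$\omega_{a,b+2}=\omega_{a,b}\big(1-\eta_ar_{a,b}+\eta_a^2r_{a,b}^2-\eta_a^2\sigma_{a,b}^2\big).$$
For the others, set $\omega_{a,b+2}=\omega_{a,b}$.

### B. Main Convergence Results

**Lemma 3.** For every atom $a$ and every $\iota\in\{0,1\}$,

$$\mathbb E\sum_b(\tilde\omega_{a,b}-\iota)\,r_{a,b}\le\frac{2e^{-\Lambda}}{\eta_a}+5\iota\sqrt{\Lambda\tau}\,\|a\|_{\rm s}.$$

*Proof:* Drop the index $a$. Since $\|\nu_t\|_*\le1$, Minkowski's inequality shows that $r_b^2$ has conditional mean at most $\sigma_b^2$, given the history before block $b$.

For real $s$ and $0\le\rho\le1/2$, we have $1-s+s^2-\rho^2\ge1/2$, so the weights stay positive. Since also $(1-s+s^2)(1+s+s^2)\ge1$,

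$$\ln(1-s+s^2-\rho^2)\ge-s-s^2-2\rho^2.\tag{8}$$

Fix a parity of $b$. Let $\sum'$ run over the active blocks of that parity, and let $\omega_{\rm end}$ be the final weight. Taking expectations in the update and telescoping gives

$$\eta\,\mathbb E\sum\nolimits'\omega_br_b\le e^{-\Lambda}-\mathbb E\,\omega_{\rm end}.\tag{9}$$

Summing over both parities proves the case $\iota=0$. By (8) and $\ln\omega_{\rm end}\le\omega_{\rm end}$,

$$-\eta\,\mathbb E\sum\nolimits'r_b\le\mathbb E\,\omega_{\rm end}+\Lambda+3\eta^2\sum\nolimits'\sigma_b^2.\tag{10}$$

An inactive block satisfies $-\mathbb Er_b\le\sigma_b\le2\eta\sigma_b^2$. Combining this with (9) and (10) for both parities bounds the case $\iota=1$ by
$$2e^{-\Lambda}/\eta+2\Lambda/\eta+3\eta\sum_b\sigma_b^2.$$
The Cauchy–Schwarz inequality gives $\sum_b\sigma_b^2\le\tau\|a\|_{\rm s}^2$, and the claim follows. $\square$

**Theorem 1.** Let Assumptions 1–3 hold. With stochastic gradients, Algorithm 1 satisfies, for every agent $j$,

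$$\mathrm{Reg}_j(T)\le Cn\sqrt{\tau N}\,(\ln T)^{3/2}\,\Upsilon_{\rm s}(V_T(z^*)+1).\tag{11}$$

Moreover, for every $V\ge4$,

$$\frac n{32}\,\Upsilon_{\rm s}(V)\le\mathsf R_{\rm s}(V)\le Cn\sqrt{\tau N}\,(\ln T)^{3/2}\,\Upsilon_{\rm s}(V).\tag{12}$$

*Proof: Upper bound.* Since $x_t^*\in X$, convexity of the distance gives $\|x_t-w_t\|\le\langle\nu_t,w_t-x_t^*\rangle$. By (4) and unbiasedness,

$$\frac1n\,\mathbb E\sum_t[f_t(x_t,y_t)-f_t(z_t^*)]\le\mathbb E\sum_t\langle g_t^x+\nu_t,\,w_t-x_t^*\rangle.\tag{13}$$

Apply Lemma 2 to $u=z^*$, and let $\iota_a$ indicate the atoms of $z^*$. For $t\in J_b$,
$$w_t-x_t^*=\sum_a(\tilde\omega_{a,b}-\iota_a)\,a_t^x+(u_t^L-z_t^*)^x.$$
By Lemma 2(a), Lemma 3 and (7), the right side of (13) is at most
$$2+4\sum_a\frac{e^{-\Lambda}}{\eta_a}+10\sqrt{\Lambda\tau}\,L\,\Upsilon_{\rm s}(V_T(z^*)+1).$$
The middle term is bounded by a constant, because $1/\eta_a\le T/\sqrt\Lambda$.

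The same argument for $y$, using the left inequality in (4), bounds the negative of the left side of (13). With Lemma 1(ii), this proves (11) and the upper bound in (12).

*Lower bound.* Fix a $V$-necklace. By the triangle inequality, one of the two components carries at least half of its value. Suppose it is $x$; for $y$, use the negatives of the losses below.

Put $\delta_t=\|(u_t'-u_t)^x\|$, and choose a dual unit vector $\theta_t$ with $\langle\theta_t,(u_t'-u_t)^x\rangle=\delta_t$. Let $z^*$ be a uniformly random splice. For $t$ in a bead $I$, give every agent the loss
$$f_{i,t}(x,y)=\epsilon_t\,|\langle\theta_t,x-x_t^*\rangle|,\qquad \epsilon_t=\frac{\delta_t}{4\,(\sum_{s\in I}\delta_s^2)^{1/2}},$$
with $0/0=0$. Then $z_t^*$ is a saddle point and $V_T(z^*)\le V$.

Outside the strip $0\le\langle\theta_t,x-u_t^x\rangle\le\delta_t$, the subgradient does not depend on the splice, and the oracle returns it exactly. Inside the strip, a valid subgradient is $\epsilon_t\theta_t$ if $z^*$ follows $u$ on $I$, and $-\epsilon_t\theta_t$ otherwise. There the oracle returns $\theta_t$ times a random sign with the required mean. One fresh sign is drawn per round, common to all agents.

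Condition on the choices made on the other beads. The two laws of the signs on $I$ have relative entropy at most $4\sum_{t\in I}\epsilon_t^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. At any point, the two candidate global losses add up to at least $n\epsilon_t\delta_t$. So any agent has expected loss at least $n\epsilon_t\delta_t/4$ in round $t$.

Summing gives $\frac n{16}(\sum_{t\in I}\delta_t^2)^{1/2}$ per bead. Hence some splice forces regret at least $n/32$ times the value of the necklace. $\square$

**Remark 1.** If the noise must be independent across agents, give each agent its own sign and divide $\epsilon_t$ by $\sqrt n$. The lower bound becomes $\sqrt n\,\Upsilon_{\rm s}(V)/32$.

**Remark 2.** The factor $\sqrt N$ in (12) is necessary. Take one agent, the identity mapping, and a cube with the maximum norm. For $T\ge d$ the regret is $\Omega(\sqrt{dT})$ by [23], whereas $\Upsilon_{\rm s}(4)=\mathcal O(\sqrt T)$ by Corollary 1 below.

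## IV. Exact Subgradients and Multiple Consensus Steps

### A. Algorithm Design

By (4), an exact subgradient yields the cut $\langle F_t(z),z_t^*-z\rangle\le0$. A cut can be useless even when the loss is large. For $f=xy$, a query on the diagonal excludes no candidate on the diagonal. The next lemma overcomes this with a few probes that move the two players differently.

**Lemma 4.** Let $\mu$ be a finitely supported distribution on $Z$ with mean $w$. There is a list of $4N$ *probes* in $Z$, depending only on $\mu$, with the following property. Let $f$ be convex-concave with subgradient selection $F$. Let $\zeta$ be a uniformly random probe, let $v\sim\mu$ be independent of it, and put $H=\mathbb E\langle F(\zeta),v-\zeta\rangle_+$. Then, for an absolute constant $C_0\ge1$,

$$\mathbb E|f(\zeta)-f(w)|\le C_0H,\tag{14}$$

$$\mathbb E\big[\,|\langle F^x(w),w^x-v^x\rangle|+|\langle F^y(w),w^y-v^y\rangle|\,\big]\le C_0NH.\tag{15}$$

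*Proof:* See the Appendix.

We apply the lemma to a distribution over candidate paths. Let $k_0$ be the least $k\ge1$ with $2^{L-k}\le\tau$. Let $S(u)$ be the set of atoms of $u$ of level at most $k_0$, and let $\mathcal H=\{S(u):u\in Z^T\}$. This collection is finite, and each $S\in\mathcal H$ determines the path $v^S=\bar u+\sum_{a\in S}a$.

For each scale $\epsilon\in\mathcal E=\{2^j:j\in\mathbb Z,\ |j|<L\}$, keep only the large atoms:
$$S_\epsilon=\{a\in S:\|a\|_{\rm e}>\epsilon/(4L)\}.$$
For $k\le k_0$, an interval of $\tau$ rounds meets at most two members of $\mathcal P_{k-1}$. So the sum of the discarded atoms has norm $\|\cdot\|_{\rm e}$ at most $\epsilon/2$, and

$$S_\epsilon=S'_\epsilon\quad\Longrightarrow\quad\|v^S-v^{S'}\|_{\rm e}\le\epsilon.\tag{16}$$

Let $\pi$ be the distribution on subsets of $\mathcal A$ with $\pi(S)\propto e^{-\Lambda|S|}$. Its normalizing constant is $(1+e^{-\Lambda})^{|\mathcal A|}$, so $-\ln\pi(S)\le\Lambda|S|+1/T$.

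For a distribution $p$ on $\mathcal H$, let $p_\epsilon$ be the law of $S_\epsilon$. Put $\kappa=288\,C_0N$. For a score $U:\mathcal H\to\mathbb R$, define

$$\mathcal R(p)=\sum_{\epsilon\in\mathcal E}\epsilon\,\mathrm{KL}(p_\epsilon\|\pi),\qquad \Phi(U)=\max_p\{\mathbb E_pU-\kappa\mathcal R(p)\}.\tag{17}$$

**Algorithm 2.** Initialize $U_1=U_2=0$. In block $b$:

1. *Prediction.* Let $p_b$ attain $\Phi(U_b)$. For $t\in J_b$, let $\mu_t$ be the law of $v_t^S$ under $p_b$, and let $w_t$ be its mean.
2. *Probing.* Draw a fresh fair bit $\xi_t$ from the shared seed. If $\xi_t=1$, all agents play $z_t=w_t$. Otherwise they all play the same uniformly random probe $z_t$ of $\mu_t$.
3. *Consensus.* Relay the gradients. With $z_t=(x_t,y_t)$, define for $v\in Z$
$$\ell_t(v)=\xi_t\big(|\langle g_t^x,x_t-v^x\rangle|+|\langle g_t^y,y_t-v^y\rangle|\big),\qquad h_t(v)=\langle g_t,v-z_t\rangle_+.$$
4. *Update.* Set $U_{b+2}(S)=U_b(S)+\sum_{t\in J_b}\big[\ell_t(v_t^S)-\kappa h_t(v_t^S)\big]$.

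A candidate gains score when it implies that the agents may have done badly, and it loses score when it violates a cut.

### B. Main Convergence Results

**Lemma 5.** Let $p$ attain $\Phi(U)$. Let $\ell,h:\mathcal H\to[0,T]$ be $1$-Lipschitz with respect to $\|v^S-v^{S'}\|_{\rm e}$. Then

$$\Phi(U+\ell-\kappa h)\le\Phi(U)+12\,\mathbb E_p\ell-\frac\kappa{12}\,\mathbb E_ph+\frac\kappa{2T}.$$

*Proof:* See the Appendix.

**Theorem 2.** Let Assumptions 1–3 hold. With exact subgradients, Algorithm 2 satisfies, for every agent $j$,

$$\mathbb E\sum_{t=1}^T|f_t(z_{j,t})-f_t(z_t^*)|\le CnN^2(\ln T)^4\,\Upsilon_{\rm e}(V_T(z^*)+1).\tag{18}$$

Moreover, for every $V\ge4$,

$$\frac n{16}\,\Upsilon_{\rm e}(V)\le\mathsf R_{\rm e}(V)\le CnN^2(\ln T)^4\,\Upsilon_{\rm e}(V).\tag{19}$$

*Proof: Upper bound.* Write $\Upsilon=\Upsilon_{\rm e}(V_T(z^*)+1)\ge1$. Let $H_t$ be the quantity $H$ of Lemma 4 for $\mu_t$ and $f_t/n$. By (4) at $w_t$, which is played with probability at least $1/2$, and by (14),

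$$\tfrac1n\,\mathbb E|f_t(z_t)-f_t(z_t^*)|\le2\,\mathbb E\ell_t(z_t^*)+C_0\,\mathbb EH_t.\tag{20}$$

The functions $\ell_t,h_t$ map $Z$ into $[0,1]$ and are $1$-Lipschitz, so their block sums satisfy the hypothesis of Lemma 5. Given the past, the expectation of $\mathbb E_{\mu_t}h_t$ is at least $H_t/2$. By (15), that of $\mathbb E_{\mu_t}\ell_t$ is at most $C_0NH_t/2$.

Let $U,U'$ be the final scores of the two parities. Since $\Phi(0)\le0$, summing Lemma 5 over the blocks gives

$$\mathbb E[\Phi(U)+\Phi(U')]\le\frac\kappa2-6C_0N\sum_t\mathbb EH_t.\tag{21}$$

To bound the left side from below, take $S=S(z^*)$. An atom of level above $k_0$ is supported on an interval of at most $\tau$ rounds, so it satisfies $\|a\|_{\rm e}=\sum_t\|a_t\|$. Lemma 2(a) and (7) then give
$$\sum_t\|z_t^*-v_t^S\|\le L\Upsilon+1.$$
Also by (7), $|S_\epsilon|\le4L^2\Upsilon/\epsilon$. Hence the point mass at $S$ has $\mathcal R\le8L^3\Lambda\Upsilon+4$. Finally, $h_t(z_t^*)=0$ by (4). Inserting this point mass in (17) yields

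$$\Phi(U)+\Phi(U')\ge\sum_t\ell_t(z_t^*)-(1+\kappa)(L\Upsilon+1)-2\kappa(8L^3\Lambda\Upsilon+4).\tag{22}$$

Together, (21) and (22) give
$$\sum_t\mathbb E\big[\ell_t(z_t^*)+6C_0NH_t\big]\le C\kappa L^3\Lambda\Upsilon.$$
With (20), this proves (18). Lemma 1(ii) then gives the upper bound in (19).

*Lower bound.* Take two agents at distance $\Delta$. Every agent is at distance at least $\Delta/2$ from one of them. So one of the two, say $j$, has at least $n/2$ agents at distance at least $\Delta/2$. Call these agents *remote*.

Fix a $V$-necklace. In each bead $I$, choose an interval $I'$ of at most $\lceil\tau/2\rceil$ rounds with
$$\sum_{t\in I'}\|u_t'-u_t\|\ge\tfrac12\|(u'-u)\mathbf 1_I\|_{\rm e}.$$
One component carries half of the total of these sums, and as before we may suppose it is $x$.

Let $z^*$ be a uniformly random splice. During the intervals $I'$, give each remote agent the loss $\|x-x_t^*\|$. All other losses are zero.

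The choice on $I$ affects only the remote feedback during $I'$. If $n\ge2$, at most $K(\lceil\tau/2\rceil-1)<\Delta/2$ exchanges separate the first and last decisions of $I'$. If $n=1$, then $I'$ is a single round. In both cases, the decisions of $j$ during $I'$ are independent of the choice on $I$.

By the triangle inequality, the expected loss of $j$ at $t\in I'$ is at least $\frac n4\|(u_t'-u_t)^x\|$. The total is at least $n/16$ times the value of the necklace. $\square$

**Remark 3.** The two theorems separate the roles of multiple consensus steps. With exact subgradients, $K$ matters only through the window length $\tau$ in (5), and Corollary 2 shows that the gain can be linear in $K$. With stochastic gradients and $n\ge2$, raising $K$ from $1$ to any value gains a factor of at most $\tilde{\mathcal O}(\sqrt\Delta)$, whatever the mappings.

## V. Examples

We now evaluate (5). For a bead $I$, write $A_I=\max_{t\in I}\|u_t'-u_t\|\le1$. Then

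$$\|(u'-u)\mathbf 1_I\|_{\rm s}\le\sqrt{|I|}\,A_I,\qquad \|(u'-u)\mathbf 1_I\|_{\rm e}\le\min\{\tau A_I,|I|\}.\tag{23}$$

The first example contains the mappings of [1] and needs no Bregman condition.

**Corollary 1.** Suppose that $M_t(Z)\subseteq Z$ and that every composition $M_t\circ\cdots\circ M_s$ is $G$-Lipschitz, where $G\ge1$. Then
$$\Upsilon_{\rm s}(V)\le\sqrt{T(1+8GV)},\qquad \Upsilon_{\rm e}(V)\le\tau(1+8GV).$$

*Proof:* Consider a bead $I=\{s,\dots,s'\}$ with $s>1$. Both $u_s$ and $u_s'$ lie within $c_{s-1}$ of $M_{s-1}(u_{s-1})$. Propagating each prediction error gives $A_I\le2G\sum_{t=s-1}^{s'-1}c_t$. Lemma 1(i) yields $\sum_IA_I\le1+8GV$. Now use (23), the Cauchy–Schwarz inequality and $A_I^2\le A_I$. $\square$

**Corollary 2.** Let $M_t=M$ be any real $N\times N$ matrix, and let $0$ be interior to $Z$. Let $q$ be the size of the largest Jordan block of $M$ whose eigenvalue has modulus one, with $q=0$ if there is none. For $4\le V\le T$, the minimax regrets are as follows, with constants depending on $M$, $Z$ and the norms.

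| | $\mathsf R_{\rm s}(V)$, fixed network | $\mathsf R_{\rm e}(V)$ |
|---|---|---|
| $q=0$ | $\tilde\Theta(V)$ | $\tilde\Theta(nV)$ |
| $q\ge1$ | $\tilde\Theta\big(T^{1-\frac1{2q}}V^{\frac1{2q}}\big)$ | $\tilde\Theta\big(n\min\{T,\ \tau\,T^{1-\frac1q}V^{\frac1q}\}\big)$ |

*Proof:* By Theorems 1 and 2, it suffices to estimate (5).

*Upper bounds.* For a bead $I$, extend $v=(u'-u)\mathbf 1_I$ by zero to all integer times, and put
$$E_I=\sum_{t\in\mathbb Z}\|v_{t+1}-Mv_t\|.$$
The sequence $v$ is a difference of two splices, so the term at $t\in[T-1]$ is at most $2c_t$. It vanishes unless $t$ or $t+1$ lies in $I$. Lemma 1(i) gives $\sum_IE_I\le16V+C\le CV$.

Pass to complex Jordan coordinates, and let $\mathsf S$ be the forward shift. If $\phi$ is a coordinate sequence of $v$ in a block of size $l$ with eigenvalue $\lambda$, then
$$\|(\mathsf S-\lambda)^l\phi\|_{\ell_1}\le CE_I.$$
If $|\lambda|\ne1$, the operator $\mathsf S-\lambda$ is bounded below on $\ell_1$ by $|1-|\lambda||$, so $\|\phi\|_{\ell_1}\le CE_I$. This settles $q=0$.

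If $|\lambda|=1$, solving the recursion forward from the left end of $I$ gives $\|\phi\|_{\ell_\infty}\le C|I|^{l-1}E_I$. So for $q\ge1$ we have $A_I\le\min\{1,C|I|^{q-1}E_I\}$, which implies
$$\sqrt{|I|}\,A_I\le C|I|^{1-\frac1{2q}}E_I^{\frac1{2q}},\qquad A_I\le C|I|^{1-\frac1q}E_I^{\frac1q}.$$
Hölder's inequality and (23) complete the upper bounds.

*Lower bounds.* Take $u=0$. For $q=0$, use singleton beads, and let $u'$ equal a small fixed nonzero vector for $\lfloor V\rfloor$ rounds and zero afterwards.

For $q\ge1$, let $\lambda$ be the eigenvalue of a largest block on the unit circle. Put $P=M/\lambda-\mathrm{Id}$, and choose $\xi$ with $P^q\xi=0\ne P^{q-1}\xi$. Let $\chi$ be a smooth function supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$. For an integer $\rho$, put $\psi_t=\chi(t/\rho)$. With $\nabla$ the forward difference, define
$$v_t=\lambda^t\sum_{i=0}^{q-1}(\nabla^i\psi)_t\,P^{q-1-i}\xi.$$
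Telescoping gives $v_{t+1}-Mv_t=\lambda^{t+1}(\nabla^q\psi)_t\,\xi$.

For $\rho$ at least a constant $\rho_0$, the sequence $v$ is bounded, is supported in $[\rho]$, and has total prediction error at most $C\rho^{1-q}$. Its real or its imaginary part also satisfies $\sum_t\|v_t\|\ge c\rho$. That part has $\|\cdot\|_{\rm s}\ge c\sqrt\rho$ and $\|\cdot\|_{\rm e}\ge c\min\{\tau,\rho\}$.

Take $\rho=\max\{\rho_0,\lceil(T/V)^{1/q}\rceil\}$. Let $u'$ consist of $\lfloor T/\rho\rfloor$ consecutive translates of this part, one per bead. After scaling by a small constant, this is a $V$-necklace. Its two values are at least $cT/\sqrt\rho$ and $cT\min\{\tau,\rho\}/\rho$, as required. The case $T<\rho_0$ follows from Lemma 1(ii). $\square$

**Remark 4.** The norm of $M$ is not what governs the regret. The expansive matrix $2\,\mathrm{Id}$ has $q=0$, because a feasible path of small variation must mostly stay near the origin. The coupling $M(x,y)=(x+\varepsilon y,y)$ has $q=2$ for every $\varepsilon\ne0$, although both diagonal blocks are identities. It raises the stochastic rate from $\sqrt{TV}$ to $T^{3/4}V^{1/4}$. The same rate holds for the constant-velocity model of target tracking.

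**Remark 5.** Expansion combined with folding makes predictions nearly worthless. Let $X=[0,1]$, let $Y$ be a point, and let $M(x)=1-|2x-1|$. Take $u=0$, and let $u'$ repeat $2^{1-L},2^{2-L},\dots,1$, with one repetition per bead. Since $M(1)=M(0)=0$, this is a $1$-necklace of value at least $\lfloor T/L\rfloor$. The regret at $V=4$ is therefore $\Omega(nT/\ln T)$, even with exact subgradients and any number of consensus steps.

## VI. Conclusions

We have characterized the minimax dynamic saddle point regret for arbitrary predictive mappings by an optimization over two paths. The same necklaces give the hard instances and control the dictionary used by the algorithms. With exact subgradients, the result also determines the benefit of multiple consensus steps on every connected network.

Three questions remain open: the factor $\sqrt\tau$ between the bounds in (12), the sharp powers of $N$ and $\ln T$ in (19), and efficient algorithms for structured mappings.

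## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

(i) Every pair $(v_t,v_{t+1})$ that occurs in a splice occurs in one of four splices: $u$, $u'$, or one of the two that alternate from bead to bead.

(ii) For the first claim, use one bead and two paths that follow $\bar u$ until time $T-1$ and end at points at distance $1$.

For the second, fix a $(V+1)$-necklace. Scanning from the left, cut $[T]$ into maximal, possibly empty, intervals $J$ with $\sum_{t\in J}c_t\le V-2$, separated by single rounds. An interval together with its separator carries more than $V-2$. By (i), $\sum_tc_t\le4(V+1)\le10(V-2)$. So there are at most nine separators and ten intervals.

Replace both paths by $\bar u$ outside one such $J$. Entering $J$ costs at most $1$, and leaving it adds at most $1$. The result is therefore a $V$-necklace. By the triangle inequality, the original value is at most $10\Upsilon_\bullet(V)+9\le19\Upsilon_\bullet(V)$. $\square$

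### B. Proof of Lemma 4

*Choice of probes.* Let
$$\mathcal Z=\{\mathbb E[\phi(v)(v-w)]:0\le\phi\le1\}.$$
This set is compact, convex and symmetric, and $\max_{b\in\mathcal Z}\langle g,b\rangle=\frac12\mathbb E|\langle g,v-w\rangle|$.

For $b\in\mathcal Z$, the point $w+b$ is the mean of $v$ under the density $1+\phi-\mathbb E\phi$, which takes values in $[0,2]$. Hence $w+b\in Z$, and for all $g,z$,

$$\langle g,w+b-z\rangle\le2\,\mathbb E\langle g,v-z\rangle_+.\tag{24}$$

Choose from $\mathcal Z$ a basis of its span with maximal absolute determinant, and pad it with zeros to a list $b_1,\dots,b_N$. By Cramer's rule, every element of $\mathcal Z$ is a combination of these vectors with coefficients in $[-1,1]$.

For $b=b_k$, put
$$z(s,r)=w+\tfrac14(s\,b^x,\ r\,b^y).$$
Since $Z$ is a product, this point lies in $Z$ for $|s|,|r|\le4$. The four probes of $b_k$ are $z(2,2)$, $z(-2,-2)$, $z(1,0)$ and $z(-1,0)$. Let $\gamma=\gamma_k$ be twice the sum of $\mathbb E\langle F(z),v-z\rangle_+$ over these four points. Then $\sum_k\gamma_k=8NH$.

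*Reduction to a square.* The function $\varphi(s,r)=f(z(s,r))$ is convex in $s$ with subgradient $\varphi_s=\frac14\langle F^x,b^x\rangle$. It is concave in $r$ with supergradient $\varphi_r=-\frac14\langle F^y,b^y\rangle$. Applying (24) to $\theta b/4$ shows that, at each probe,

$$(\theta-s)\varphi_s-(\theta-r)\varphi_r\le\gamma\qquad\text{for all }|\theta|\le4.\tag{25}$$

*The diagonal probes make $\varphi$ almost bilinear.* At $(2,2)$ and $(-2,-2)$, inequality (25) gives $|\varphi_s-\varphi_r|\le\gamma/2$. Consider the four numbers

$$\begin{aligned}&\varphi(-2,2)-\varphi(2,2)+4\varphi_s(2,2),&&\varphi(2,2)-4\varphi_r(2,2)-\varphi(2,-2),\\&\varphi(2,-2)-\varphi(-2,-2)-4\varphi_s(-2,-2),\quad&&\varphi(-2,-2)+4\varphi_r(-2,-2)-\varphi(-2,2).\end{aligned}$$

They are nonnegative by convexity and concavity. The function values cancel in their sum, which is therefore at most $4\gamma$.

Each number is the largest gap between the chord and an endpoint tangent on one edge of the square $[-2,2]^2$. On that edge, $\varphi$ lies between the chord and the tangent. Let
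$$\beta=\beta_0+\beta_1s+\beta_2r+\beta_3sr$$
interpolate $\varphi$ at the corners. Then $|\varphi-\beta|\le4\gamma$ on the boundary. Since $\varphi-\beta$ is convex in $s$ and concave in $r$, the same bound holds on the whole square.

The points $(0,0)$ and $(\pm1,0)$ are at distance at least $1$ from the boundary. At these points, $\varphi_s$ and $\varphi_r$ are therefore within $8\gamma$ of the corresponding derivatives of $\beta$.

*The other probes make $\beta$ almost constant.* At $(\pm1,0)$, the derivatives of $\beta$ are $\beta_1$ and $\beta_2\pm\beta_3$. Taking $\theta=0$ in (25) at both points gives $|\beta_1|\le9\gamma$, so $|\varphi_s|\le17\gamma$ there. Taking $\theta=1$ and $\theta=-1$ then gives $|\varphi_r|\le35\gamma$, so $|\beta_2\pm\beta_3|\le43\gamma$.

Consequently, $|\varphi-\varphi(0,0)|\le C\gamma$ on the square. Averaging over the probes proves (14). Also,
$$|\langle F^x(w),b_k^x\rangle|+|\langle F^y(w),b_k^y\rangle|\le C\gamma_k.$$
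Hence
$$\mathbb E|\langle F^x(w),v^x-w^x\rangle|=2\max_{b\in\mathcal Z}\langle F^x(w),b^x\rangle\le2\sum_k|\langle F^x(w),b_k^x\rangle|\le CNH.$$
The same holds for $y$, which proves (15). $\square$

### C. Proof of Lemma 5

Let $p'$ be any distribution on $\mathcal H$. With $0/0=0$, put
$$D_\epsilon=\sum_S\frac{(p_\epsilon(S)-p_\epsilon'(S))^2}{p_\epsilon(S)+p_\epsilon'(S)},\qquad D=\sum_{\epsilon\in\mathcal E}\epsilon D_\epsilon.$$
The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$, valid for $|s|\le1$, gives
$$\mathcal R\Big(\frac{p+p'}2\Big)\le\frac{\mathcal R(p)+\mathcal R(p')}2-\frac D4.$$
Comparing the maximizer $p$ with this midpoint, we obtain

$$\mathbb E_{p'}U-\kappa\mathcal R(p')\le\Phi(U)-\kappa D/2.\tag{26}$$

For $\alpha,\alpha'\ge0$ we have $\alpha'\le3\alpha+(\alpha-\alpha')^2/(\alpha+\alpha')$. So every event $E$ determined by $S_\epsilon$ satisfies $p'(E)\le3p(E)+D_\epsilon$.

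Let $E$ be the smallest such event that contains $\{\ell>2\epsilon\}$. By (16), it is contained in $\{\ell>\epsilon\}$. Therefore

$$p'(\ell>2\epsilon)\le3\,p(\ell>\epsilon)+D_\epsilon.\tag{27}$$

For $s\in[0,T]$, summing geometric series gives
$$\sum_{\epsilon\in\mathcal E}\epsilon\,\mathbf 1\{s>\epsilon\}\le2s,\qquad \sum_{\epsilon\in\mathcal E}\epsilon\,\mathbf 1\{s>2\epsilon\}\ge\frac s2-\frac1T.$$
Multiplying (27) by $\epsilon$ and summing, we get
$$\mathbb E_{p'}\ell\le12\,\mathbb E_p\ell+2D+2/T.$$
Since $D$ is symmetric in $p$ and $p'$, the same argument gives
$$\mathbb E_ph\le12\,\mathbb E_{p'}h+2D+2/T.$$
With (26), these bounds yield

$$\mathbb E_{p'}(U+\ell-\kappa h)-\kappa\mathcal R(p')\le\Phi(U)+12\,\mathbb E_p\ell-\frac\kappa{12}\mathbb E_ph+\Big(2+\frac\kappa6\Big)\Big(D+\frac1T\Big)-\frac{\kappa D}2.$$

As $\kappa\ge6$, we have $2+\kappa/6\le\kappa/2$. Maximizing over $p'$ completes the proof. $\square$
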